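# A MATRIX MULTIPLICATION LOWER BOUND FOR UPDATING FACTORIZED PRECONDITIONERS OF DIAGONALLY MODIFIED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a seed computed once for a positive semidefinite matrix $A$ of order $n$ can be turned, more cheaply than by refactoring, into a good preconditioner for $A+\Delta$ for every diagonal $\Delta\succeq0$. We count exact real operations, with a bound independent of the conditioning. The seed may be any $O(n^2)$ real numbers. The preconditioner may be a triangular factorization in any ordering, or an explicit or factorized approximate inverse. Let $\omega$ be the exponent of matrix multiplication. For large even $n$ and almost every dense $A$ of rank $n/2$, we prove that every update with at most $cn^\omega$ operations, for a constant $c>0$, fails on some family $\Delta=E+\eta I$ with $E$ a 0/1 diagonal matrix. The condition number grows at least like $1/\eta$ as $\eta\to0$, the rate obtained without preconditioning, even if $cn$ eigenvalues are discarded at each end of the spectrum. In this model, updating and refactoring thus have the same exponent. The same failure occurs, whatever the value of $\omega$, for every rule that only rescales a seed factor. In contrast, a polynomially long positive definite sequence known in advance admits exact factorized inverses at $O(n^{2+\varepsilon})$ expected operations each.

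**Key words.** Sequences of linear systems, preconditioner updates, $LDL^T$ factorization, algebraic complexity, border rank.

**AMS subject classifications.** 65F08, 65Y20, 68Q17, 15A69.

## 1. Introduction.

This paper concerns the cost of preconditioning the systems

$$(A+\Delta_k)x_k=b_k,\qquad k=0,1,\ldots, \tag{1.1}$$

in which a fixed symmetric positive semidefinite matrix $A\in\mathbb R^{n\times n}$ is modified by diagonal matrices $\Delta_k\succeq0$. Interior-point and affine-scaling methods produce such systems when applied to quadratic programs or least-squares problems with bounds. Near a solution, the entries of $\Delta_k$ separate into large and small ones, according to an active set that is unknown at the start.

A well-established way of saving work is to factorize $A$ once, exactly or approximately, and to adapt this *seed* to each $\Delta_k$. Triangular factors are adapted in [2, 18], and factorized approximate inverses in [4, 5]. Bellavia, De Simone, di Serafino and Morini [3] introduced the class UFP of updates that change the pivots of a seed $LDL^T$ and rescale the columns of $L$. For an exact seed, they proved that the preconditioned spectrum clusters when $\Delta_k$ is small. Under one further condition, sufficiently large entries of $\Delta_k$ produce as many eigenvalues near 1. These results leave open the question behind the whole approach: can some update, cheaper than a new factorization, be effective for every $\Delta_k$?

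To our knowledge, existing lower bounds do not answer it. Bürgisser, Karpinski and Lickteig [10] proved that computing any basis of a null space is as hard as matrix multiplication, but there the whole matrix is the input. An update receives only $n$ numbers, and the answer for any one $\Delta_k$ could be stored in the seed. Classical counting arguments for computations with preprocessing [9, Chapter 5] cannot exceed the number of entries of $A$. The bounds in [13] concern the cost of a single changed entry, those in [7] rest on conjectures, and those in [12] allow access to the matrix only through products with vectors. On the positive side, updates save much work when few diagonal entries change appreciably at each step [11, 15].

We answer the question for general dense matrices, in exact real arithmetic and for the usual explicit forms of preconditioner. Suppose that the seed holds $sn^2$ real numbers, with $1\le s\le\sqrt{cn}$, where $c>0$ is an absolute constant. Theorem 3.1 shows that, for almost every $A$ of rank $n/2$, at least $cn^\omega/s^2$ multiplicative operations are needed to improve on the unpreconditioned growth of the condition number for every active set. For $s=n^{o(1)}$, refactorization attains this exponent. The theorem still holds if $cn^2/s^2$ real parameters are chosen optimally, at no cost, for each matrix. It therefore excludes every possible pivot rule in the class UFP, regardless of the work spent on it.

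The proof differentiates the update twice with respect to the data defining $A$. The idea of reading a bilinear algorithm off second-order terms comes from [21] and [10], and our use of Borel-fixed subspaces follows Landsberg and Michałek [16]. The new step is the removal of the seed. Its second derivatives span a small space that is shared by all active sets, whereas suitably chosen active sets reveal many independent matrix products. Two further steps handle inexact preconditioners and orderings chosen by the algorithm.

Section 2 sets up the model, and section 3 proves the lower bound. Section 4 applies it to sequences and shows that advance knowledge of a long sequence changes the answer. Section 5 discusses the limits of the results.

### 1.1. Notations.

We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the 2-norm, and SPD for symmetric positive definite. The rows of $X$ indexed by $J$ form the matrix $X_J$. The diagonal matrix $E_S$ has ones in the positions $S\subseteq[n]$ and zeros elsewhere. If $P$ and $H$ are SPD and $\lambda_1\ge\cdots\ge\lambda_n$ are the eigenvalues of $P^{-1}H$, we set

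$$\kappa_q(P,H)=\lambda_{q+1}/\lambda_{n-q},\qquad 0\le q<n/2 .$$

Thus $\kappa_0$ is the usual condition number, and $\kappa_q$ ignores $q$ outliers at each end.

A complex trilinear form has *border rank* at most $\rho$ if it is a limit of sums of $\rho$ products of three linear forms. This is a Zariski closed condition. We denote by $R(n)$ the border rank of $\operatorname{tr}(BB'B'')$ on $n\times n$ matrices. The function $R$ is nondecreasing, and [6], [9, Chapter 15]

$$R(jn)\le j^3R(n),\qquad R(n)\ge n^\omega\ge n^2 . \tag{1.2}$$

## 2. A framework for the cost of updates.

The definitions below are meant to be generous to the algorithm.

**Definition 2.1.** *A* program *is a finite sequence of additions, subtractions, multiplications, reciprocals and square roots. It starts from rational constants, a* seed *vector $\sigma$ and a* parameter *vector $\theta$. A value is* seed-free *if it is obtained without using $\sigma$. A multiplication is* charged *if neither factor is seed-free. A reciprocal or square root is charged if its argument is not seed-free.*

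**Definition 2.2.** *An* update scheme *of type $(s,p,N)$ is a finite set of programs with a common seed of length at most $sn^2$. Each program has at most $p$ parameters and at most $N$ charged operations. All of them describe $P$ in the same one of the following forms:*

(F.1) *the output is a lower triangular $L$, and $P=\Pi LDL^T\Pi^T$ for a permutation matrix $\Pi$ attached to the program;*

(F.2) *the output is a matrix $Z$ with $n$ rows, and $P^{-1}=ZDZ^T$;*

(F.3) *the output is $P^{-1}$.*

*We denote by $\mathcal P(\sigma)$ the set of SPD matrices obtained from the real seed $\sigma$ by any program of the scheme, any real $\theta$ for which it is defined, and any positive diagonal $D$.*

Nothing is charged for finding the seed, or for selecting the program, $\theta$ and $D$. Any entries of $A$ that the programs read belong to the seed.

Consider an ordinary algorithm that uses these operations and comparisons, and that takes at most $N_0$ steps. Its computation paths form a scheme in which $\theta$ is the diagonal of $\Delta_k$, $p=n$ and $N\le2N_0$; the factor 2 accounts for divisions. Pivoting, reordering and dropping are therefore covered.

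Several familiar techniques have $N=0$.

- In the class UFP, the strictly lower triangular part of the seed factor is multiplied by a diagonal matrix. The entries of that matrix are the $n$ parameters, and the new pivots are the free matrix $D$.
- In [4, 5], $P^{-1}=Z_0M^{-1}Z_0^T$, with $Z_0$ in the seed and $M$ banded. If $M=CC^T$ is SPD, the parameters are the entries of the banded factor $C$, and the output is $Z_0C^{-T}$.
- Linear combinations of stored inverses, with or without a low-rank correction, have the form (F.3).

Next we specify the hard matrices. From now on $n=2r$.

**Definition 2.3.** *A matrix $A\succeq0$ is* generic of half rank *if its range is spanned by the columns of some $V\in\mathbb R^{n\times r}$ whose entries are algebraically independent over $\mathbb Q$.*

The least-squares Hessian $VV^T$ has this property for Lebesgue almost every $V$. The null space of such an $A$ has a basis of the same kind. Indeed, write $V=\binom{I}{G}V_1$ with $V_1$ square, and set $U=\binom{-G^T}{I}V_1$. Then $V^TU=0$, and the $nr$ entries of $U$ generate the same field as those of $V$, so they are algebraically independent. Any $r$ rows of $U$, or of $V$, are linearly independent.

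We test the schemes on

$$H_{S,\eta}=A+E_S+\eta I,\qquad S\subseteq[n],\quad\eta>0. \tag{2.1}$$

For comparison, the unpreconditioned matrix satisfies $\kappa_0(I,H_{S,\eta})\le(\|A\|+2)/\eta$ when $\eta\le1$.

## 3. Analysis of the update schemes.

Throughout this section $A$ is generic of half rank, and $b,d$ are integers with $1\le d\le b\le n/1000$.

### 3.1. What an effective preconditioner reveals.

We begin by showing that a spectral gap makes a subspace visible in a few columns of any factor.

**LEMMA 3.1.** *Let $Q$ be the orthogonal projector onto a proper subspace $\mathcal W$ of dimension $d$. Suppose that, for some $\alpha>0$ and $0<\varepsilon<1$,*

$$G\succeq\alpha Q,\qquad x^TGx\le\varepsilon\alpha\|x\|^2\quad\text{for all }x\perp\mathcal W. \tag{3.1}$$

*Let $Y$ have $\nu$ columns and satisfy $YY^T=G$ or $YY^T=G^2$. If $W$ has $d$ columns, all in $\mathcal W$, then there are a submatrix $Y_*$ of $d$ columns of $Y$ and a matrix $\Theta\in\mathbb R^{d\times d}$ such that*

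$$\|Y_*\Theta-W\|\le(1+\sqrt{d\nu})\sqrt\varepsilon\,\|W\|.$$

*Proof.* By the Courant–Fischer theorem, $d$ eigenvalues of $G$ are at least $\alpha$ and the others are at most $\varepsilon\alpha$. Let $O_1$ and $O_2$ contain orthonormal eigenvectors for the two groups. From $\alpha O_2^TQO_2\preceq O_2^TGO_2$ we get $\|O_2^TQ\|\le\sqrt\varepsilon$.

Put $Y_i=O_i^TY$, and let $\varsigma>0$ be the $d$th singular value of $Y_1$. In both cases $\|Y_2\|\le\sqrt\varepsilon\,\varsigma$. Choose the $d$ columns for which the square matrix $Y_{1*}$ has the largest determinant in absolute value. Cramer's rule gives $Y_1=Y_{1*}C$ with $|c_{i,j}|\le1$, and hence $\|Y_{1*}^{-1}\|\le\sqrt{d\nu}/\varsigma$. With $\Theta=Y_{1*}^{-1}O_1^TW$ we have

$$Y_*\Theta-W=O_2Y_{2*}Y_{1*}^{-1}O_1^TW-O_2O_2^TQW,$$

and the bound follows. □

Let $K=K_1\cup K_2$ and $J$ be index sets, with $K_1,K_2,J$ pairwise disjoint and of sizes $d$, $b$ and $r-d$. For an $n\times r$ matrix $X$ define

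$$\widehat W_J(X)=X\begin{pmatrix}X_{K_1}\\X_J\end{pmatrix}^{-1}\begin{pmatrix}I_d\\0\end{pmatrix},\qquad W_J(X)=\big(\widehat W_J(X)\big)_{K_2}. \tag{3.2}$$

In other words, $W_J(X)$ maps $X_{K_1}y$ to $X_{K_2}y$ under the constraint $X_Jy=0$.

**LEMMA 3.2.** *Let $P\in\mathcal P(\sigma)$ satisfy $\eta\,\kappa_q(P,H_{S,\eta})\le\varepsilon$. Assume one of the following:*

(a) *the scheme has the form (F.2) or (F.3), $X=U$ and $J=S$;*

(b) *the scheme has the form (F.1), $X=V$, $K\cap S=\emptyset$, and $J$ consists of the first $r-d$ indices outside $S$ in the pivot order.*

*Then, as $\varepsilon\to0$,*

$$W_J(X)=Y_*\Theta+\Theta'\Theta''+O(\sqrt\varepsilon), \tag{3.3}$$

*where each entry of $Y_*\in\mathbb R^{b\times d}$ is zero or an output of the program, $\Theta\in\mathbb R^{d\times d}$, $\Theta'\in\mathbb R^{b\times2q}$ and $\Theta''\in\mathbb R^{2q\times d}$. The implied constant depends only on $A$, $X$ and the scheme.*

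*Proof.* Write $H=H_{S,\eta}$ and $\kappa=\kappa_q(P,H)$. Diagonalize $P$ and $H$ by one congruence, and alter $P$ so that the outlying eigenvalues move to the ends of $[\lambda_{n-q},\lambda_{q+1}]$. This gives an SPD matrix $\widetilde P$ and a number $\mu>0$ with

$$\mu H\preceq\widetilde P\preceq\mu\kappa H,\qquad\operatorname{rank}(\widetilde P-P)\le2q. \tag{3.4}$$

The rank bound passes to inverses and principal submatrices, and hence to Schur complements. Below, $a_1,a_2>0$ depend only on $A$, since there are finitely many index sets.

*Case* (a). Let $\mathcal W=\ker(A+E_S)=\{Uy:U_Jy=0\}$, which has dimension $d$. Then $H^{-1}\succeq Q/\eta$, and $x^TH^{-1}x\le a_2\|x\|^2$ for $x\perp\mathcal W$. By (3.4), $G=\widetilde P^{-1}$ satisfies (3.1) with $\alpha=1/(\mu\kappa\eta)$ and with $a_2\varepsilon$ in place of $\varepsilon$.

For (F.3), take $Y=G$, which differs from the output by a matrix of rank at most $2q$. For (F.2), put $Y_0=ZD^{1/2}$, so that $\operatorname{rank}(G-Y_0Y_0^T)\le2q$.

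*Case* (b). Let $J'\subseteq J\cup S$ be the initial segment of the pivot order that ends with the last element of $J$. Let $F'=[n]\setminus(S\cup J)$, which contains $K$. For $M\succeq0$ define the symmetric matrix $M^\flat$ by

$$x^TM^\flat x=\min\{\xi^TM\xi:\ \xi_{F'}=x,\ \ \xi_i=0\text{ for }i\notin F'\cup J'\}.$$

This operation is monotone and positively homogeneous. For SPD $M$, it yields a principal submatrix of the Schur complement left by eliminating $J'$. Hence $P^\flat=Y_0Y_0^T$, where $Y_0$ is formed by the rows $F'$ and the last $n-|J'|$ columns of $\Pi LD^{1/2}$.

Let $\mathcal W=\{V_{F'}y:V_Jy=0\}$, again of dimension $d$. The form $(A+E_S)^\flat$ vanishes at $x$ exactly when $x$ extends to a vector $\xi$ supported on $F'\cup J$ with $V^T\xi=0$. This means that $V_{F'}^Tx$ lies in the range of $V_J^T$, that is, $x\perp\mathcal W$. The extension is unique and linear in $x$, and it satisfies $\xi^TH\xi=\eta\|\xi\|^2$. Consequently

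$$H^\flat\succeq a_1Q,\qquad x^TH^\flat x\le a_2\eta\|x\|^2\quad\text{for }x\perp\mathcal W.$$

By (3.4), $G=\widetilde P^\flat$ satisfies (3.1) with $\alpha=\mu a_1$ and with $a_2\varepsilon/a_1$ in place of $\varepsilon$. Again $\operatorname{rank}(G-Y_0Y_0^T)\le2q$.

*A factor of $G$ for* (F.1) *and* (F.2). Write $G=Y_0Y_0^T+F_1F_1^T-F_2F_2^T$, where $F_1$ and $F_2$ have at most $2q$ columns in total. Since $G\succeq0$, we have $F_2=[Y_0,F_1]C$ for some $C$ with $\|C\|\le1$. Then

$$Y=[Y_0,F_1](I-CC^T)^{1/2}$$

satisfies $YY^T=G$ and $\operatorname{rank}(Y-[Y_0,0])\le2q$.

Finally, apply Lemma 3.1 with $W=\widehat W_J(U)$ in case (a), and with the rows $F'$ of $\widehat W_J(V)$ in case (b). Keep the rows $K_2$, absorb the column scaling $D^{1/2}$ into $\Theta$, and write the low-rank part as $\Theta'\Theta''$. This gives (3.3). □

In case (b) the set $J$ is chosen by the algorithm. The next lemma shows that we can still prescribe $J$ on a set of proportional size.

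**LEMMA 3.3.** *Assign to every $F\subseteq[n]$ of size $\lfloor3n/4\rfloor$ a subset $J(F)\subseteq F$ of size $r-d$. Then there are disjoint sets $K$ and $\Gamma$, of sizes $b+d$ and $3b$, such that every subset of $\Gamma$ equals $J(F)\cap\Gamma$ for some $F$ with $K\subseteq F\setminus J(F)$.*

*Proof.* A given $J$ lies in a fraction at most $(3/4)^{r-d}$ of the sets $F$. So $J(F)$ takes at least $(4/3)^{n/4}>e^{0.07n}$ distinct values. For each value, choose one corresponding $F$ and a set $K\subseteq F\setminus J(F)$ of size $b+d$. The number of possible sets $K$ is at most

$$\Sigma=\sum_{i\le3b}\binom ni\le\Big(\frac{en}{3b}\Big)^{3b}\le e^{0.021n}.$$

Hence some $K$ is chosen for more than $\Sigma$ distinct sets $J$. By the Sauer–Shelah lemma [19], a family of more than $\Sigma$ subsets of $[n]$ cuts out all subsets of some set $\Gamma$ of size $3b$. Each element of $\Gamma$ lies in one of these sets $J$, so $\Gamma\cap K=\emptyset$. □

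### 3.2. Removing the seed.

On three spaces of fixed dimensions, consider the trilinear forms

$$\sum_{i=1}^{\rho}\alpha_i(x)\beta_i(y)\gamma_i(z)+\sum_{i=1}^{g}\alpha'_i(x)\phi_i(y,z)+\sum_{i=1}^{g}\beta'_i(y)\chi_i(x,z)+\sum_{i=1}^{h}\gamma'_i(z)\psi_i(x,y), \tag{3.5}$$

whose factors are arbitrary linear or bilinear forms. They are the image of a polynomial map with integer coefficients. Let $\mathcal Z(\rho,g,h)$ be the closure of this image over $\mathbb C$; its Euclidean and Zariski closures agree. This variety is cut out by polynomials with rational coefficients, and these vanish on (3.5) over every field of characteristic zero.

**LEMMA 3.4.** *Let $X$ have algebraically independent real entries, and let $w=(w_e)$ be a vector of rational functions of $X$ over $\mathbb Q$. Consider a program with at most $h$ seed entries, $g$ parameters and $N$ charged operations. Suppose that its output comes arbitrarily close to $w(X)$ for suitable real inputs. Let $(\xi_i)$ and $(\xi'_j)$ be two lists of entries of $X$. Then, for every rational matrix $X_0$ at which $w$ is defined,*

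$$\Phi(X_0)=\sum_{i,j,e}\frac{\partial^2w_e}{\partial\xi_i\,\partial\xi'_j}(X_0)\,x_iy_jz_e\ \in\ \mathcal Z(2N,g,h+g).$$

*Proof.* Let $\mathbb K$ be the field of real Puiseux series in a positive infinitesimal $\tau$, which is real closed. The statement that, for every $\varepsilon>0$, some admissible input gives an output within $\varepsilon$ of $w(X)$ is a first-order sentence with real coefficients. By the Tarski–Seidenberg transfer principle it holds over $\mathbb K$; see [1, Chapter 2] for both facts. Taking $\varepsilon=\tau$, we find inputs $\sigma,\theta$ over $\mathbb K$ whose output $\widetilde w$ differs from $w(X)$ only by positive powers of $\tau$.

The entries of $X$ belong to a transcendence basis of $\mathbb R$ over $\mathbb Q$. Therefore the partial derivatives with respect to $\xi_i$ and $\xi_j'$ extend from $\mathbb Q(X)$ to derivations $\partial_i$ and $\partial'_j$ of $\mathbb R$. Extend them to $\mathbb K$ by acting on the coefficients. For $f\in\mathbb K$ put

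$$\partial f=\sum_i(\partial_if)x_i,\qquad\partial'f=\sum_j(\partial'_jf)y_j,\qquad\partial\partial'f=\sum_{i,j}(\partial_i\partial'_jf)x_iy_j .$$

The Leibniz rule gives

$$\partial\partial'(f_1f_2)=f_1\,\partial\partial'f_2+f_2\,\partial\partial'f_1+\partial f_1\,\partial'f_2+\partial f_2\,\partial'f_1 . \tag{3.6}$$

Likewise, $\partial\partial'(1/f)$ and $\partial\partial'\sqrt f$ are $\mathbb K$-linear combinations of $\partial\partial'f$ and $\partial f\,\partial'f$. If $f$ is seed-free, then $\partial f$ is a combination of the forms $\partial\theta_i$, and $\partial'f$ is a combination of the forms $\partial'\theta_i$.

By induction along the program, $\partial\partial'f$ lies, for every computed value $f$, in the $\mathbb K$-span of the following forms:

- at most two products of linear forms for each charged operation;
- all bilinear forms divisible by some $\partial\theta_i$ or some $\partial'\theta_i$;
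- the at most $h+g$ forms $\partial\partial'\sigma_i$ and $\partial\partial'\theta_i$.

Thus $\widetilde\Phi=\sum_ez_e\,\partial\partial'\widetilde w_e$ has the form (3.5) over $\mathbb K$, with the counts $(2N,g,h+g)$. It differs from $\Phi(X)$ only by positive powers of $\tau$.

Let $\pi$ be a polynomial with rational coefficients that vanishes on $\mathcal Z(2N,g,h+g)$. Then $\pi(\widetilde\Phi)=0$, and the constant term in $\tau$ gives $\pi(\Phi(X))=0$. By algebraic independence, the rational function $\pi\circ\Phi$ vanishes identically. In particular $\pi(\Phi(X_0))=0$. □

The lemma needs no continuity or computability of the seed as a function of $A$. We now show that the last three sums in (3.5) cannot account for a direct sum of many matrix products.

**LEMMA 3.5.** *Let $b=\ell m$, with $\ell$ divisible by 4 and $m$ divisible by 3. For matrices $B_t$, $B'_t$, $B''_t$ of sizes $b\times m$, $m\times b$, $b\times b$, let*

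$$\Psi=\sum_{t=1}^{\ell}\operatorname{tr}(B_tB'_tB''_t). \tag{3.7}$$

*If $\Psi\in\mathcal Z(\rho,\ b^2/36,\ \ell b^2/36)$, then $\rho\ge R(b/12)$.*

*Proof.* The three spaces have dimensions $b^2$, $b^2$ and $\ell b^2$. On the common kernels of the $\alpha_i'$, of the $\beta_i'$ and of the $\gamma_i'$, a form (3.5) is a sum of $\rho$ products. Passing to the limit and using the compactness of Grassmannians, we obtain three subspaces on whose product $\Psi$ has border rank at most $\rho$. We may take the codimension of each to be exactly $1/36$ of the dimension of its ambient space.

The triples of subspaces with this property form a nonempty Zariski closed subset of a product of Grassmannians. This subset is invariant under the substitutions

$$(B_t,B'_t,B''_t)\mapsto\big(G_tB_tG_t'^{-1},\ G'_tB'_tG_t''^{-1},\ G''_tB''_tG_t^{-1}\big),$$

where $G_t,G'_t,G''_t$ are invertible and upper triangular, because they preserve $\Psi$. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [14, section 21.2]. So we may assume that all three subspaces are invariant.

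The diagonal substitutions act on distinct matrix units by distinct characters. Hence each subspace is spanned by matrix units. Triangular invariance then shows that, if the unit $(i,j)$ of block $t$ is missing, so are all units $(i',j')$ of that block with $i'\ge i$ and $j'\le j$.

Call $t$ *spoiled* for a subspace if block $t$ misses a unit whose two indices both lie in the middle third of their ranges. More than $1/9$ of such a block is missing, so each subspace spoils fewer than $\ell/4$ values of $t$. Choose $\ell/4$ values that are spoiled for none of the three. Keep only the middle thirds of these blocks, and give all the retained blocks of $B''$ a common value. The resulting form is the product of a $(b/3)\times(b/12)$ matrix by a $(b/12)\times(b/3)$ matrix, and its border rank is at least $R(b/12)$. □

### 3.3. The lower bound.

**THEOREM 3.1.** *There is an absolute constant $c>0$ with the following property. Let $n$ be even, let $A$ be generic of half rank, and consider an update scheme of type $(s,p,N)$ and an integer $q\ge0$ with*

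$$1\le s\le cn,\qquad p\le\frac{cn^2}{s^2},\qquad q\le\frac{cn}{s^2},\qquad N\le\frac{cR(n)}{s^2}. \tag{3.8}$$

*Then there is $\gamma>0$, depending on $A$ and on the scheme, such that for every seed $\sigma$ some $S\subseteq[n]$ satisfies*

$$\kappa_q(P,\ A+E_S+\eta I)\ge\frac\gamma\eta\qquad\text{for all }\eta>0\text{ and all }P\in\mathcal P(\sigma). \tag{3.9}$$

*The last condition in (3.8) holds in particular if $N\le cn^\omega/s^2$.*

*Proof.* We first fix the sizes. Let $\ell$ be the least multiple of 4 that is at least $1+144\cdot10^6s$, and put

$$d=\Big\lfloor\frac{n}{144000\,\ell}\Big\rfloor,\qquad m=144d,\qquad b=\ell m .$$

If $c$ is small enough, then $d\ge1$. Hence $n/2000\le b\le n/1000$, and $d$ is at least an absolute constant times $n/s$. Decreasing $c$ if necessary, we also have

$$p+d^2+2q(b+d)\le4d^2 . \tag{3.10}$$

Suppose that the conclusion is false. Then there are seeds $\sigma^{(1)},\sigma^{(2)},\ldots$ such that, for every $i$ and every $S$, some $\eta>0$ and some $P\in\mathcal P(\sigma^{(i)})$ satisfy $\eta\,\kappa_q(P,H_{S,\eta})<1/i$. After passing to a subsequence, the program used for each $S$ does not depend on $i$.

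*Choice of the active sets.* We claim that there are disjoint sets $K$ and $\Gamma$, of sizes $b+d$ and $3b$, with the following property: each subset of $\Gamma$ of size $2b-d$ equals $J\cap\Gamma$ for some pair $(S,J)$ to which Lemma 3.2 applies.

For (F.2) and (F.3), any $K$ and $\Gamma$ will do. Complete the given subset by $r-2b$ indices outside $K\cup\Gamma$, and take $S=J$. For (F.1), apply Lemma 3.3, where $J(F)$ consists of the first $r-d$ elements of $F$ in the pivot order used for $S=[n]\setminus F$. Let $X$ be $U$ or $V$, as in Lemma 3.2, and fix a splitting $K=K_1\cup K_2$.

Split $\Gamma$ into three sets $\Gamma_1,\Gamma_2,\Gamma_3$ of size $b$. Divide $\Gamma_1$ and $\Gamma_3$ into $\ell$ blocks of size $m$, and $\Gamma_2$ into $b/d$ blocks of size $d$. For $1\le t\le\ell$ and $1\le j\le b/d$, choose a set $J_{t,j}$ as above whose intersection with $\Gamma$ consists of

- all of $\Gamma_1$ except block $t$,
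- all of $\Gamma_2$ except block $j$,
- block $t$ of $\Gamma_3$.

This intersection has $2b-d$ elements, as required. The number of pairs $(t,j)$ is $T=144\ell^2$.

*One program for all these sets.* Apply Lemma 3.2 to each pair. Along a further subsequence, the positions of the entries of $Y_*$ in the output do not depend on $i$. Append the computation of $Y_*\Theta+\Theta'\Theta''$ to the program, treating $\Theta,\Theta',\Theta''$ as new parameters. This adds no charged operation.

Now concatenate the $T$ programs, with separate parameters and the common seed. The combined output comes arbitrarily close to $w(X)=(W_{J_{t,j}}(X))_{t,j}$. There are at most $TN$ charged operations and, by (3.10), at most $4Td^2=b^2/36$ parameters. The length of the seed is at most

$$sn^2\le4\cdot10^6sb^2\le(\ell-1)b^2/36 .$$

By Lemma 3.4, every form $\Phi(X_0)$ built from mixed second derivatives of $w$ belongs to $\mathcal Z(2TN,\ b^2/36,\ \ell b^2/36)$.

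*Specialization.* Write $y=(u,v,v')\in\mathbb R^b\times\mathbb R^b\times\mathbb R^{r-2b}$. Divide $u$ into blocks $u_t$ of size $m$, and $v$ into blocks $v_j$ of size $d$. For $b\times b$ matrices $B$ and $B'$, define the $n\times r$ matrix $X(B,B')$ by the following table.

| Rows | Entries of $X(B,B')\,y$ |
|---|---|
| $\Gamma_1$ | $u$ |
| $\Gamma_2$ | $v$ |
| $\Gamma_3$ | $B'v-u$ |
| $K_1$ | $\sum_jv_j$ |
| $K_2$ | $Bu$ |
| all others | $Mv'$ |

Here $M$ is a Vandermonde matrix with distinct integer nodes, so any $r-2b$ of its rows are independent.

Let $B_t$ be the $t$th block of $m$ columns of $B$. Let $B'_t$ be the $t$th block of $m$ rows of $B'$, and let $B'_{t,j}$ be its $j$th block of $d$ columns. The set $J_{t,j}$ contains exactly $r-2b$ rows of the last kind. Setting the rows $J_{t,j}$ of $X(B,B')y$ to zero is therefore equivalent to

$$v'=0,\qquad u_{t'}=0\ \ (t'\ne t),\qquad v_{j'}=0\ \ (j'\ne j),\qquad u_t=B'_{t,j}v_j .$$

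Under these constraints, the rows $K_1$ give $v_j$ and the rows $K_2$ give $B_tu_t$. So the inverse in (3.2) exists, and

$$W_{J_{t,j}}\big(X(B,B')\big)=B_tB'_{t,j}.$$

Take $X_0=X(0,0)$, and let $(\xi_i)$ and $(\xi'_j)$ be the entries in the positions of $B$ and $B'$. Then $\Phi(X_0)$ is the form $\Psi$ of (3.7). Lemma 3.5 and (1.2) give

$$288\,\ell^2N\ge R(b/12)\ge R(n)/24000^3 .$$

Since $\ell$ is at most an absolute constant times $s$, this contradicts (3.8) when $c$ is small enough. □

**REMARK 3.1.** For bounded $s$, the restrictions on $N$ and $p$ are essentially sharp. For every $\varepsilon>0$, an exact $LDL^T$ factorization takes $O(n^{\omega+\varepsilon})$ operations [8], with $A$ as the only seed. With $p=n(n-1)/2$ and $N=0$, the exact factor can be supplied as parameters.

## 4. Consequences for sequences.

In the three corollaries below, $A$ is generic of half rank. The first applies to all the examples of section 2 that satisfy the bounds on $s$ and $p$; we state it for the class of [3]. It also shows that the singularity of $A$ is inessential.

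**COROLLARY 4.1.** *Let $n\ge1/c$ and $q=\lfloor cn\rfloor$. There is $\gamma>0$, depending only on $A$, with the following property. For every $\beta>0$ and every seed factorization chosen for the SPD matrix $A+\beta I$, in any ordering, there is a 0/1 diagonal matrix $\Delta$ such that every UFP update $P$ of that seed satisfies*

$$\kappa_q(P,\ A+\beta I+\Delta)\ge\gamma/\beta .$$

*Proof.* Column rescalings, with one program for each ordering, form a scheme of type $(1,n,0)$. Apply Theorem 3.1 with $\eta=\beta$, noting that $\gamma$ does not depend on the seed. □

This is consistent with [3, Theorems 2.2 and 2.4], which require $\Delta$ to be small or control only part of the spectrum.

The independence of $\gamma$ from the seed also shows that an algorithm cannot escape by revising its seed along the way.

**COROLLARY 4.2.** *Let $1\le s\le\sqrt{cn}$ and $q\le cn/s^2$. Consider a deterministic algorithm that uses comparisons and the operations of Definition 2.1. It receives the matrices $\Delta_k$ one at a time, returns SPD preconditioners $P_k$ in a fixed one of the forms (F.1)–(F.3), and retains at most $sn^2$ real numbers between calls. Then there is $\gamma>0$ such that, for every $\beta>0$ and every initial memory, some infinite sequence of 0/1 diagonal matrices $\Delta_k$ has the following property. For every $k$, either the $k$th call takes more than $cn^\omega/(2s^2)$ steps, or*

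$$\kappa_q(P_k,\ A+\beta I+\Delta_k)\ge\gamma/\beta .$$

*Proof.* There are finitely many computation paths with at most $cn^\omega/(2s^2)$ steps. Paired with all orderings in the case (F.1), they form a scheme with $p=n$ that satisfies (3.8). At each call, regard the current memory as the seed, and let $\Delta_k=E_S$ for the set $S$ given by Theorem 3.1. □

For exact updates we can drop the limit on storage altogether, at the price of a smaller exponent.

**COROLLARY 4.3.** *Let $\beta\ge0$. Consider an algorithm that uses at most $N_0$ rational operations and comparisons, and any number of precomputed real constants. Suppose that, for all $\Delta$ in a nonempty open set of positive diagonal matrices, it returns $P=A+\beta I+\Delta$ exactly in one of the forms (F.1)–(F.3), including $D$ and with $Z$ square. Then*

$$N_0+n^2=\Omega\big(n^{2+(\omega-2)/3}\big).$$

*In particular, exact updates with $n^{2+o(1)}$ operations exist for all SPD matrices if and only if $\omega=2$.*

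*Proof.* Some computation path is followed on a set with nonempty interior. Its output satisfies the required identity as a rational function of $\Delta$, and hence at all points outside a hypersurface. The path reads at most $sn^2$ constants, where $s=2+2N_0/n^2$. It is therefore a scheme of type $(s,n,2N_0)$.

Given $S$ and $\eta$, choose a real diagonal $\Delta$ outside the hypersurface with $\|\beta I+\Delta-E_S-\eta I\|\le\eta/2$. The resulting $P$ is SPD, so $D$ is positive by Sylvester's law of inertia. Moreover $\kappa_0(P,H_{S,\eta})\le3$. Thus (3.9) is false, and (3.8) must fail for $q=0$.

For $n\ge1/c$, this means that $s>\sqrt{cn}$ or $2N_0s^2>cn^\omega$. Since $\omega\le3$, both cases give $s^3=\Omega(n^{\omega-2})$, which is the claimed bound. If $\omega=2$, refactorization [8] gives the converse. □

We close with a contrasting upper bound. It is a simple combination of conjugate directions, random diagonal scaling in the manner of Wiedemann [22], and a theorem of Lotti and Romani [17]. That theorem states that for every $\varepsilon>0$ there is an integer $a$ such that an $n\times n$ matrix can be multiplied by an $n\times n^a$ matrix in $O(n^{a+1+\varepsilon})$ operations.

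**THEOREM 4.1.** *For every $\varepsilon>0$ there is an integer $a$ with the following property. Let $A$ be any symmetric matrix, and let at least $n^a$ diagonal matrices $\Delta_k$ be given in advance, with each $A+\Delta_k$ SPD. Then a randomized algorithm computes square matrices $Z_k$ and positive diagonal matrices $D_k$ such that*

$$(A+\Delta_k)^{-1}=Z_kD_kZ_k^T,$$

*using an expected $O(n^{2+\varepsilon})$ exact arithmetic operations per matrix.*

*Proof.* Process the matrices in groups of $n^a$, padding the last group. Draw a vector $v$ and a diagonal matrix $\Lambda$, with entries independent and uniform in $\{1,\ldots,2n^{a+2}\}$. For $H=A+\Delta_k$, consider

$$\det\big[v,\ H\Lambda v,\ \ldots,\ (H\Lambda)^{n-1}v\big],$$

a polynomial of degree at most $n^2$ in these entries. It is not identically zero. Indeed, for $\Lambda=\operatorname{diag}(\tau,\ldots,\tau^n)$ with $0<\tau<1$, the $i$th largest eigenvalue of $H\Lambda$ lies between $\tau^i\lambda_{\min}(H)$ and $\tau^i\lambda_{\max}(H)$. For small $\tau$ the eigenvalues are distinct, so a cyclic vector exists. By the Schwartz–Zippel lemma [20], all the determinants of the group are nonzero with probability at least $1/2$.

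In that event, the conjugate gradient method for $Hx=v$, started at zero and preconditioned by $\Lambda^{-1}$, runs for $n$ full steps. It produces $n$ nonzero $H$-conjugate directions $z_i$. We take them as the columns of $Z_k$, and the numbers $1/(z_i^THz_i)$ as the diagonal of $D_k$. If some run stops early, we draw again.

Carry out the $n^a$ runs simultaneously. Each step requires one product of $A$ with an $n\times n^a$ matrix and $O(n^{a+1})$ other operations. The $n$ steps therefore cost $O(n^{a+2+\varepsilon})$ operations for the group. □

## 5. Conclusions.

For general dense matrices and seeds of size $n^{2+o(1)}$, a uniformly effective update in any of the forms (F.1)–(F.3) has the same arithmetic exponent as a new factorization. Rescaling a seed factor cannot be uniformly effective, however the scaling is chosen. Positive results for cheaper updates of these forms must therefore rely on something more, such as structure in $A$, limited conditioning, slow variation of $\Delta_k$, or advance knowledge of the sequence.

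The results have definite limits. The constant $c$ is very small, and $\gamma$ is not explicit, so the theorem says nothing about a particular moderate value of $\eta$. The bound on operations is relative to matrix multiplication, for which $\omega=2$ remains possible. We bound condition numbers, not Krylov iteration counts. Preconditioners defined only through inner iterations are not covered, and neither are matrices with a bounded number of nonzeros per row. Finally, for seeds of size $n^{2+\Omega(1)}$ our bound falls short of $n^\omega$, and we leave open whether such seeds can lower the exponent.
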